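# Error Sets versus Error Vectors in the Regularity Conditions for Proper ε-Subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Moreau-Rockafellar theorems of Gutiérrez, Huerga, Jiménez and Novo rest on two regularity conditions. In the first, due to El Maghri, the error is a vector. In the second, which is formally weaker, it is a set. We determine when they differ for mappings from a nonzero normed space $X$ into a Banach space $Y$ ordered by a closed lattice cone with a strictly positive functional. They agree for all mappings if and only if either $Y$ is order complete, or the cone is normal and $X$ is finite-dimensional. In every other case we construct a Lipschitz convex mapping that satisfies the set condition at every point and the vector condition at none. For an arbitrary closed convex pointed cone in a Banach space, the conditions agree for all its closed convex subcones if and only if it has a weakly compact base. When $Y$ is separable, the examples also separate the two corresponding sum rules.

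*Keywords:* Vector optimization, strong ε-subdifferential, proper ε-subdifferential, regular subdifferentiability, order completeness, normal cone

*2020 Mathematics Subject Classification:* 90C48, 90C29, 49J52, 46B40

## 1. Introduction

In [6], Gutiérrez, Huerga, Jiménez and Novo proved two exact sum rules for the Benson $(C,\varepsilon)$-proper subdifferential. Each requires that the ε-subgradients of the scalarizations of one summand come from strong approximate subgradients of that summand. The first rule uses El Maghri's p-regular ε-subdifferentiability [4], where the error of a strong subgradient is a vector. The second uses a new notion, regular $(C,\varepsilon)$-subdifferentiability, where the error is a set. For $\varepsilon=0$, both reduce to a form of the regular subdifferentiability studied by Valadier [10], Zowe [12] and Borwein [3].

The vector condition implies the set condition [6, Proposition 5.8]. The converse holds when strictly positive functionals attain their infima on certain closed subsets of the cone [6, Proposition 5.9]. These two propositions are the closest results known to us. Later work has developed sequential rules involving strong ε-subdifferentials [7], but we know of no example showing that error sets achieve anything that error vectors cannot.

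Our purpose is to construct such examples and to find how far the converse can be extended. For a closed lattice cone with a strictly positive functional in a Banach space $Y$, and a normed decision space $X\neq\{0\}$, the answer is complete (Theorem 5.3):

- If $Y$ is order complete, as $\ell^2$ is, the conditions always agree.
- If the cone is normal but $Y$ is not order complete, as for $C[0,1]$, they agree exactly when $X$ is finite-dimensional.
- If the cone is not normal, as in $H^1(0,1)$, they differ for every $X$.

The first case is elementary, and most of the work concerns the second. There the attainment hypothesis of [6] fails. Nevertheless, in finite dimensions, regularity for all scalarizations together forces the relevant infima to be attained. An explicit mapping on $c_0$ shows that this breaks down in infinite dimensions.

Section 2 collects the definitions, and Section 3 contains the positive results, which need no convexity. Section 4 gives a criterion for separating the two conditions and treats cones that are not normal. Section 5 contains the construction on $c_0$ and the classification. In Section 6 we show that every cone without a weakly compact base has a subcone for which the conditions differ. Section 7 applies the examples to the sum rules. We do not classify individual non-lattice cones.

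## 2. Preliminaries

Throughout, $X\ne\{0\}$ is a real normed space, $Y$ is a real Banach space, and $\le$ is the order defined by a closed convex pointed cone $D\subset Y$, $D\neq\{0\}$. The sets $D^+$ and $D^{s+}$ consist of the continuous linear functionals that are nonnegative on $D$ and positive on $D\setminus\{0\}$, respectively. We put $\tau_C(\mu)=\inf\mu(C)$, with $\inf\emptyset=+\infty$, and $\overline Y=Y\cup\{+\infty_Y\}$.

The cone $D$ is *normal* if there is a constant $M$ such that $\|y\|\le M\|z\|$ whenever $0\le y\le z$. In that case $Y^*=D^+-D^+$ by Krein's theorem. We call $D$ a *lattice cone* if it makes $Y$ a vector lattice. Every positive linear functional is then continuous (see [2] for both facts). The lattice is *order complete* if every nonempty set that is bounded above has a supremum.

Let $g:X\to\overline Y$ and $x_0\in\operatorname{dom}g$. For $T\in\mathcal L(X,Y)$, the set of admissible errors is
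$$U(T)=\{q\in Y: g(x_0)+T(x-x_0)-q\le g(x),\ \forall x\in X\}.$$
It is closed and convex, and $U(T)+D\subset U(T)\subset D$. For $\emptyset\ne C\subset D$ and $\varepsilon\geq0$, the strong subdifferential of [6] is
$$\partial^{\rm s}_{C,\varepsilon}g(x_0)=\{T\in\mathcal L(X,Y):\varepsilon C\subset U(T)\}.$$
For $\varepsilon=0$ it is denoted by $\partial^{\rm s}g(x_0)$. The symbol $\partial_\varepsilon$ stands for the usual scalar ε-subdifferential.

**Definition 2.1 ([4, 6]).** Let $\varepsilon>0$. The mapping $g$ is *regularly $(C,\varepsilon)$-subdifferentiable* at $x_0$ if
$$\partial_\varepsilon(\mu\circ g)(x_0)=\bigcup_{C'\subset D,\ \tau_{C'}(\mu)=1}\mu\circ\partial^{\rm s}_{C',\varepsilon}g(x_0)$$
for all $\mu\in D^{s+}$ with $\tau_C(\mu)>0$. It is *p-regularly ε-subdifferentiable* at $x_0$ if this equality holds for all $\mu\in D^{s+}$ with the union restricted to singletons $C'$. For $\varepsilon=0$, both notions mean that
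$$\partial(\mu\circ g)(x_0)=\mu\circ\partial^{\rm s}g(x_0),\quad\forall\mu\in D^{s+}.\tag{1}$$

The set $C$ only selects the functionals to be tested. As in [6, Proposition 5.9], we compare the two notions when all of $D^{s+}$ is tested. Neither of them then depends on $\varepsilon>0$.

**Definition 2.2.** We call $g$ *set-regular* at $x_0$ if, for all $\mu\in D^{s+}$, $\varepsilon>0$ and $x^*\in\partial_\varepsilon(\mu\circ g)(x_0)$, there is $T\in\mathcal L(X,Y)$ with $\mu\circ T=x^*$ and $\inf\mu(U(T))\le\varepsilon$. We call it *vector-regular* at $x_0$ if $T$ can always be chosen so that $\mu(q)\le\varepsilon$ for some $q\in U(T)$.

**Proposition 2.3.** *Fix $\varepsilon>0$ and $\emptyset\neq C\subset D$. Vector-regularity is equivalent to p-regular ε-subdifferentiability. Set-regularity implies regular $(C,\varepsilon)$-subdifferentiability, and is equivalent to it if $\tau_C>0$ on $D^{s+}$.*

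*Proof.* The inclusion $\supset$ in Definition 2.1 always holds. By translating with elements of $D$, we see that $U(T)$ contains a set on which $\mu$ has infimum $\varepsilon$ if and only if $\inf\mu(U(T))\le\varepsilon$. Similarly, it contains a vector with $\mu(q)=\varepsilon$ if and only if it contains one with $\mu(q)\le\varepsilon$. Finally, these requirements do not change when $(\mu,x^*,\varepsilon)$ is multiplied by a positive number. □

We shall use the following property of functionals. Let $[0,\mu]$ be the set of linear functionals $\nu$ such that $0\le\nu\le\mu$ on $D$.

**Definition 2.4.** A functional $\mu\in D^{s+}$ is *determining* if $y\le0$ whenever $\nu(y)\le0$ for all $\nu\in[0,\mu]$.

For a determining $\mu$ we clearly have
$$y\le d_k,\quad d_k\in D,\quad\mu(d_k)\to0\quad\Longrightarrow\quad y\le0.\tag{2}$$

**Lemma 2.5.** *If $D$ is a lattice cone, every $\mu\in D^{s+}$ is determining. If $Y$ is separable, a determining functional exists.*

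*Proof.* In a lattice, $z\mapsto\mu(z^+)$ is sublinear. Given $y$, the Hahn-Banach theorem provides a linear minorant $\nu$ of it with $\nu(y)=\mu(y^+)$. Then $\nu\in[0,\mu]$, and $\nu(y)\le0$ forces $y^+=0$.

If $Y$ is separable, the Lindelöf property gives norm-one functionals $\nu_k$ with $D=\bigcap_k\{\nu_k\ge0\}$. Take $\mu=\sum_k2^{-k}\nu_k$. □

## 3. Equivalence of the regularity conditions

We begin with two cases in which the infimum in Definition 2.2 is always attained. The second is covered by [6, Proposition 5.9].

**Proposition 3.1.** *Suppose that $Y$ is an order complete lattice or that $D$ has a weakly compact base. Then set-regularity at a point implies vector-regularity at that point.*

*Proof.* Let $U(T)\neq\emptyset$ and $\mu\in D^{s+}$. In the first case $U(T)$ has a least element, since it is the set of upper bounds of a nonempty set. In the second, $\mu$ has a positive minimum on the base, so its sublevel sets in $D$ are weakly compact. In both cases $\mu$ attains its infimum on $U(T)$. □

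The next result uses neither order completeness nor compactness.

**Theorem 3.2.** *Suppose that $X$ is finite-dimensional, $D$ is normal and every element of $D^{s+}$ is determining. If $g:X\to\overline Y$ is set-regular at $x_0\in\operatorname{dom}g$, then it is vector-regular at $x_0$.*

*Proof.* We may assume $x_0=0$ and $g(0)=0$. Let $\mu\in D^{s+}$, $\varepsilon>0$ and $x^*\in\partial_\varepsilon(\mu\circ g)(0)$. If $\sup(x^*-\mu\circ g)<\varepsilon$, set-regularity with a slightly smaller error gives the required vector. So suppose that this supremum equals $\varepsilon$.

Choose $T$ with $\mu\circ T=x^*$ and $\inf\mu(U)\le\varepsilon$, where $U=U(T)$. Then $U$ is the set of upper bounds of
$$H=\{Tx-g(x):x\in\operatorname{dom}g\}.$$
Moreover, $0\in H$ and $\sup\mu(H)=\varepsilon$. We claim that
$$\inf\lambda(U)=\sup\lambda(H),\quad\forall\lambda\in D^{s+}.\tag{3}$$

Consider the convex set
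$$E=\{(\xi,t)\in X^*\times\mathbb R:\ x^*+\xi-\mu\circ g\le\varepsilon+t\ \text{ on }\operatorname{dom}g\}.$$
It contains $(0,t)$ exactly when $t\ge0$. The standard lexicographic separation argument gives $x_1,\dots,x_m,\bar x\in X$, $m\geq0$, such that every $(\xi,t)\in E$ satisfies:

(i) if $\xi(x_1)=\dots=\xi(x_{i-1})=0$, then $\xi(x_i)\le0$, for $1\le i\le m$;

(ii) if $\xi(x_1)=\dots=\xi(x_m)=0$, then $\xi(\bar x)\le t$.

Indeed, start with $V=X^*$. The origin is a boundary point of $E\cap(V\times\mathbb R)$ in $V\times\mathbb R$. Hence some functional $(\xi,t)\mapsto\xi(x)-st$, nonzero on $V\times\mathbb R$, is nonpositive on this set, and necessarily $s\ge0$. If $s>0$, put $\bar x=x/s$ and stop. If $s=0$, take $x$ as the next $x_i$ and replace $V$ by its proper subspace $V\cap x^\perp$. The process ends because $\dim X<\infty$.

Now let $\lambda\in D^{s+}$ and $\delta>\sup\lambda(H)$. Set-regularity for $\lambda$, applied with an error strictly between these two numbers, gives $T'$ and $q'\in U(T')$ such that $\lambda\circ T'=\lambda\circ T$ and $\lambda(q')<\delta$. Put $S=T'-T$.

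For $\nu\in[0,\mu]$, $y\in H$, $q\in U$ and $x\in\operatorname{dom}g$, we have
$$(\mu-\nu)(Tx-g(x))\le\mu(q)-\nu(y),\qquad \nu(T'x-g(x))\le\nu(q').$$
Adding these inequalities and taking the infimum over $q$, we obtain
$$(\nu\circ S,\ \nu(q'-y))\in E,\quad\forall\nu\in[0,\mu],\ \forall y\in H.$$

Suppose that $Sx_1=\dots=Sx_{i-1}=0$. As $\mu$ is determining, (i) gives $Sx_i\le0$. Since $\lambda(Sx_i)=0$, it follows that $Sx_i=0$. Thus $S$ vanishes at every $x_i$, and (ii) gives $S\bar x\le q'-y$ for all $y\in H$. Therefore $q'-S\bar x\in U$, and $\lambda(q'-S\bar x)=\lambda(q')<\delta$. This proves (3).

The convex set $W=U-\operatorname{co}H$ lies in $D$. If $0\notin\operatorname{cl}W$, some $y^*\in Y^*$ satisfies $y^*\ge1$ on $W$. Write $y^*=\lambda_1-\lambda_2$ with $\lambda_i\in D^+$. Then $\lambda_1+\mu\ge1$ on $W$, contrary to (3).

Hence there are $q_n\in U$ and $y_n\in\operatorname{co}H$ with $q_n-y_n\to0$. Since
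$$-(q_k-y_k)\le q_n-q_k\le q_n-y_n,$$
normality shows that $(q_n)$ is a Cauchy sequence. Its limit $q$ belongs to $U$, and $\mu(q)=\lim\mu(y_n)\le\varepsilon$. □

## 4. Separating mappings

It is convenient to describe the examples without a base point. All affine mappings below are continuous. Let $g:X\to Y$ and $\nu\in D^{s+}$. An affine function $a\le\nu\circ g$ is a *tight minorant* if $\inf(\nu\circ g-a)=0$. A *lift* of $a$ is an affine mapping $A\le g$ with $\nu\circ A=a$.

**Definition 4.1.** A continuous $D$-convex mapping $g:X\to Y$ is *separating* if it has the following two properties.

(a) Let $\nu\in D^{s+}$ and let $a$ be a tight minorant of $\nu\circ g$ without a lift. Then $a<\nu\circ g$ everywhere, and there are affine mappings $A_j\le g$, all with the same linear part, such that $\nu\circ A_j\to a$ pointwise.

(b) For some $\mu\in D^{s+}$, some tight minorant of $\mu\circ g$ has no lift.

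**Proposition 4.2.** *A separating mapping is set-regular and satisfies (1) at every point. It is vector-regular at no point.*

*Proof.* Let $\varepsilon\geq0$ and $x^*\in\partial_\varepsilon(\nu\circ g)(x_0)$. The tight minorant $a$ with linear part $x^*$ satisfies $\nu(g(x_0))-a(x_0)\le\varepsilon$. If $A\le g$ is affine with linear part $T$, then $g(x_0)-A(x_0)\in U(T)$. Applying this to a lift of $a$, or to the mappings $A_j$, proves set-regularity.

If $\varepsilon=0$, then $a$ has a lift $A$ by (a). Strict positivity of $\nu$ gives $A(x_0)=g(x_0)$, which proves (1).

Finally, let $a$ be as in (b) and put $\varepsilon=\mu(g(x_0))-a(x_0)>0$. Vector-regularity would give an affine $A\le g$ such that $\mu\circ A-a$ is a nonnegative constant. By tightness, $A$ would be a lift. □

**Lemma 4.3.** *Let $Z$ be a normed space, let $g:Z\to Y$ be separating, and let $R\in\mathcal L(X,Z)$ have dense range. If $R$ is open or $D$ is normal, then $g\circ R$ is separating.*

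*Proof.* Let $A\le g\circ R$ be affine with linear part $T$. Then
$$A(0)-g(-Rx)\le Tx\le g(Rx)-A(0),\quad\forall x\in X.$$
Since $D$ is closed and pointed, applying this to large multiples of $x\in\ker R$ gives $Tx=0$. Hence $T=\widetilde T\circ R$ for a linear mapping $\widetilde T$ on $R(X)$.

This mapping is continuous if $R$ is open. It is also continuous if $D$ is normal, because $g$ is bounded near $0$. By density, $A=\widetilde A\circ R$ for an affine $\widetilde A\le g$ on $Z$. The same factorization holds for scalar minorants, and it preserves tightness. Both parts of Definition 4.1 follow. □

Two of our examples are polygonal curves
$$g(t)=\sum_{n\ge1}(t-s_n)^+u_n,\qquad t\in\mathbb R,\tag{4}$$
where $u_n\in D\setminus\{0\}$ and $0<s_1<s_2<\dots\to\infty$. Such a curve is continuous and $D$-convex.

**Lemma 4.4.** *Let $g$ be given by (4) and let $\nu\in D^{s+}$. If $\sum s_n\nu(u_n)=\infty$, every tight minorant of $\nu\circ g$ has a lift. Otherwise, the only possible exception is the tight minorant*
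$$a_\nu(t)=\sum_n(t-s_n)\nu(u_n),$$
*and $a_\nu<\nu\circ g$ everywhere.*

*Proof.* Every affine minorant has its slope in $[0,\gamma]$, where $\gamma=\sum\nu(u_n)\le\infty$. For $\alpha\in[0,1]$, the mapping
$$t\mapsto\sum_{n<N}(t-s_n)u_n+\alpha(t-s_N)u_N$$
minorizes $g$ and agrees with it at $s_N$. These mappings lift all tight minorants with slope less than $\gamma$. If $\gamma<\infty$, then $\inf_t(\nu(g(t))-\gamma t)=-\sum s_n\nu(u_n)$. When this number is finite, $\nu(g(t))-a_\nu(t)=\sum(s_n-t)^+\nu(u_n)>0$. □

**Theorem 4.5.** *Suppose that $D$ is not normal and that a determining functional exists. Then there is a Lipschitz separating mapping $g:\mathbb R\to Y$.*

*Proof.* Choose $0\le y_n\le z_n$ with $\|y_n\|\ge n$ and $\|z_n\|\le2^{-n}$, and put $c=\sum z_n$. Give the linear span $Y_c$ of the order interval $[-c,c]$ the norm $\|y\|_c=\min\{t\ge0:\pm y\le tc\}$. The inclusion $Y_c\to Y$ has closed graph and is unbounded, so $Y_c$ is incomplete.

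Thus some series $\sum d_n$ diverges in $Y_c$ although $\sum\|d_n\|_c<\infty$. After adding $(\|d_n\|_c+2^{-n})c$ to $d_n$, we may assume $d_n\in D\setminus\{0\}$. Put
$$p_N=\sum_{n\le N}d_n,\qquad t_N=\sum_{n>N}\|d_n\|_c,\qquad q_N=p_N+t_Nc.$$
Then $p_M\le q_N$ for all $M$ and $N$.

Choose $s_n\uparrow\infty$ with $\sum\|d_n\|/s_n<\infty$, and set $u_n=d_n/s_n$ and $u=\sum u_n$. The curve (4) is Lipschitz and satisfies
$$g(t)=tu-\sum_n\min\{t,s_n\}u_n.$$
Hence the mappings $A_N(t)=tu-q_N$ minorize $g$, and $\nu\circ A_N\to a_\nu$ for every $\nu\in D^{s+}$. By Lemma 4.4, Definition 4.1(a) holds.

Let $\mu$ be determining, and suppose that $t\mapsto tv-q$ lifts $a_\mu$. Since $g(t)/t\to u$ as $t\to\infty$, we have $v\le u$. As $\mu(v)=\mu(u)$, it follows that $v=u$. Evaluation at $s_M$ gives $q\ge p_M$, and $\mu(q-p_M)\to0$. Since $q-q_N\le q-p_M$ for every $M$, (2) yields $q\le q_N$. Therefore $\|q-p_N\|_c\le t_N\to0$, contrary to the divergence of $\sum d_n$ in $Y_c$. □

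## 5. Lattice cones

Theorem 3.2 rules out separating curves for normal lattice cones, so a different construction is needed. We first put the failure of order completeness into a suitable form.

**Lemma 5.1.** *Let $D$ be a normal lattice cone with $D^{s+}\ne\emptyset$, and suppose that $Y$ is not order complete. There exist $\mu\in D^{s+}$ and $c,d_1,d_2,\ldots\in D$ such that*
$$r_N:=c-\sum_{n\le N}d_n\in D,\qquad\mu(r_N)\to0,$$
*and the sequence $p_k=d_2+d_4+\dots+d_{2k}$ has no supremum.*

*Proof.* Since $D$ is closed and normal, the lattice $Y$ is Archimedean and uniformly complete. Such a lattice is order complete if every band is a projection band [9, §42]. Hence there are a band $B$, with disjoint complement $B^d$, and a vector $c\in D$ outside the ideal $I=B\oplus B^d$.

Take $\mu_0\in D^{s+}$ and define
$$\mu(y)=\sup\{\mu_0(v):v\in I,\ 0\le v\le y\},\qquad y\in D.$$
By the Riesz decomposition property, $\mu$ extends to a positive linear functional, and it agrees with $\mu_0$ on $I$. If $y\in D$ and $\mu(y)=0$, then $y$ is disjoint from $B$, so $y\in I$ and $y=0$. Thus $\mu\in D^{s+}$.

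Choose increasing positive sequences $p_k\in B$ and $p'_k\in B^d$ with $p_0=p_0'=0$, $p_k+p'_k\le c$ and $\mu(p_k+p'_k)\to\mu(c)$. Put $d_{2k}=p_k-p_{k-1}$ and $d_{2k-1}=p'_k-p'_{k-1}$.

If $p=\sup p_k$ existed, then $p\in B$ and $0\le c-p-p'_k\le r_{2k}$. By Lemma 2.5 and (2), $c-p=\sup p'_k\in B^d$. This contradicts $c\notin I$. □

**Theorem 5.2.** *Under the assumptions of Lemma 5.1, there is a Lipschitz separating mapping $g:c_0\to Y$.*

*Proof.* We keep the notation of Lemma 5.1.

*Step 1: the mapping.* Let $\theta_n=1$ for odd $n$ and $\theta_n=2$ for even $n$. For $x\in c_0$, define
$$\sigma(x)=\sup_{n\geq1}\big(\theta_n(x_n-1)-2^{-n}\big),\qquad\rho(x)=\sum_{n\geq1}2^{-n}|x_n-1|,$$
$$h=\sigma+\rho,\qquad\ell_n(x)=\theta_n(x_n-1)+2^{-n}.$$
The function $h$ is convex and 3-Lipschitz, each $\ell_n$ is affine and 2-Lipschitz, and
$$\sigma\ge\sigma(0)=-1,\qquad\rho>0,\qquad h-\ell_n\ge\rho-2^{1-n}.\tag{5}$$
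In particular, for large $n$, $\ell_n$ can exceed $h$ only at points that are coordinatewise close to $(1,1,\dots)\notin c_0$. Put
$$g(x)=h(x)c+\sum_n\big(\ell_n(x)-h(x)\big)^+d_n.$$
By (5), this sum is finite at each point. Its partial sums are
$$g_M(x)=h(x)r_M+\sum_{n\le M}\max\{h(x),\ell_n(x)\}d_n.\tag{6}$$
Hence $g$ is $D$-convex and $\pm(g(x)-g(x'))\le3\|x-x'\|c$. By normality, $g$ is Lipschitz.

Let $T_Mx=\sum_{n\le M}\theta_nx_nd_n$. For $M'>M\geq0$,
$$\pm(T_{M'}x-T_Mx)\le2\sup_{n>M}|x_n|\;r_M.\tag{7}$$
Since $0\le r_M\le c$, the operators $T_M$ converge pointwise to some $T\in\mathcal L(c_0,Y)$.

*Step 2: decomposition of a minorant.* Let $\nu\in D^{s+}$, put $w_n=\nu(d_n)$, and let $a$ be a tight minorant of $\nu\circ g$. We have
$$\nu\circ g=\max_{\alpha\in[0,1]^{\mathbb N}}\Big(\beta(\alpha)h+\sum_n\alpha_nw_n\ell_n\Big),\qquad\beta(\alpha)=\nu(c)-\sum_n\alpha_nw_n\ge0.$$
The expression in parentheses is convex in $x$. It is continuous and affine in $\alpha$ on the compact set $[0,1]^{\mathbb N}$. Fan's minimax theorem [5] therefore allows us to exchange $\inf_x$ and $\max_\alpha$ after subtracting $a$. We obtain a single $\alpha$ such that, with $\beta=\beta(\alpha)$,
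$$a\le\beta h+\sum_n\alpha_nw_n\ell_n.\tag{8}$$

*Step 3: if $\beta>0$, then $a$ has a lift.* The affine function $b=(a-\sum\alpha_nw_n\ell_n)/\beta$ minorizes $h$, and
$$\nu\circ g-a=\beta(h-b)+\sum_nw_n\big[(\ell_n-h)^++\alpha_n(h-\ell_n)\big].$$
Every term on the right is nonnegative. Choose points $x^j$ along which the left side tends to zero.

We claim that $\alpha_nw_n=0$ for all large $n$. Suppose not. By (5), $\limsup_j\rho(x^j)\le2^{1-n}$ for infinitely many $n$. Hence $x^j_n\to1$ for every $n$, and so
$$\liminf_j\sigma(x^j)\ge0.\tag{9}$$
The sandwich theorem gives an affine $b_1$ with $b-\rho\le b_1\le\sigma$. Then
$$0\le(\sigma-b_1)(x^j)\le(h-b)(x^j)\to0.\tag{10}$$

Let $\xi\in\ell^1$ be the linear part of $b_1$, and fix $n$. The $n$-th term in the supremum defining $\sigma(x^j)$ tends to $-2^{-n}$. By (9), for large $j$, changing the $n$-th coordinate of $x^j$ by $\pm2^{-n-2}$ does not increase $\sigma$. Consequently,
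$$2^{-n-2}|\xi_n|\le(\sigma-b_1)(x^j)\to0.$$
Thus $\xi=0$, and $b_1$ is a constant not exceeding $\sigma(0)=-1$. This contradicts (9) and (10), and the claim follows.

Since $w_n=0$ implies $d_n=0$, the sums in
$$A(x)=b(x)\Big(c-\sum_n\alpha_nd_n\Big)+\sum_n\alpha_n\ell_n(x)d_n$$
are finite. We have $\nu\circ A=a$ and $A\le hc+\sum\alpha_n(\ell_n-h)d_n\le g$. So $A$ is a lift.

*Step 4: the case $\beta=0$.* Here $\nu(r_N)\to0$ and $\alpha_nw_n=w_n$ for all $n$. By (8) and tightness, $a=\sum w_n\ell_n$. Infinitely many $w_n$ are positive, because $(p_k)$ has no supremum. Hence (5) gives
$$\nu\circ g-a=\sum_nw_n(h-\ell_n)^+>0.$$
Define
$$A_N(x)=Tx+\sum_{n\le N}\ell_n(0)d_n-2r_N.$$
Since $h\ge-2$ and $\ell_n(0)\ge-2$, formula (6) gives $g_M(x)\ge T_Mx+A_N(0)$ for $M>N$. Thus $A_N\le g$. Moreover, $\nu\circ A_N\to a$. This proves Definition 4.1(a).

*Step 5: a minorant without a lift.* Put $a=\sum\mu(d_n)\ell_n$. Since $\mu(r_M)\to0$, (6) shows that $a\le\mu\circ g$.

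Let $z^N\in c_0$ have its first $N$ coordinates equal to $1$ and the others equal to $0$. Then $h(z^N)=0$, while $\ell_n(z^N)$ equals $2^{-n}$ for $n\le N$ and $2^{-n}-\theta_n$ for $n>N$. Therefore
$$g(z^N)=\sum_{n\le N}2^{-n}d_n,\qquad\mu(g(z^N))-a(z^N)\le2\mu(r_N)\to0.$$
In particular, $a$ is tight.

Suppose that $A(x)=Sx-q$ is a lift of $a$. The vectors $v_N=g(z^N)-A(z^N)$ belong to $D$, and $\mu(v_N)\to0$. We first show that $S=T$.

Let $\|x\|\le1$, $N\ge M$ and $t=2^{-M}/5$. For $n\le M$, we have $\ell_n\ge h$ at both $z^N$ and $z^N+tx$. By (6) and (7),
$$g(z^N+tx)-g(z^N)\le t(T_Mx+3r_M)\le t(Tx+5r_M).$$
Since $A\le g$, it follows that
$$Sx-Tx\le5r_M+v_N/t.$$
The value of $\mu$ on the right is arbitrarily small if we choose first $M$ and then $N$ large. By (2), $Sx\le Tx$. Replacing $x$ by $-x$ gives $S=T$.

We now have $v_N=q-\sum_{n\le N}(\theta_n-2^{-n})d_n$. Put $p=q-c+\sum_n2^{-n}d_n$, where the series converges by normality. For $N=2k$, the identity $\sum_{n\le N}\theta_nd_n=c-r_N+p_k$ yields
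$$p-p_k=v_N-r_N+\sum_{n>N}2^{-n}d_n.$$
Hence $-r_{2k}\le p-p_k\le v_{2k}$. By (2), the first inequality shows that $p$ is an upper bound of the increasing sequence $(p_k)$, and the second shows that it is the least one. This contradicts Lemma 5.1. □

We can now state the classification.

**Theorem 5.3.** *Let $X\ne\{0\}$ be a normed space, and let $Y$ be a Banach space ordered by a closed lattice cone $D$ with $D^{s+}\ne\emptyset$. The following statements are equivalent:*

(a) *Every mapping $g:X\to\overline Y$ that is set-regular at a point of its domain is vector-regular there.*

(b) *There is no Lipschitz separating mapping from $X$ to $Y$.*

(c) *Either $Y$ is order complete, or $D$ is normal and $\dim X<\infty$.*

*Proof.* Lemma 2.5, Proposition 3.1 and Theorem 3.2 give (c)⇒(a). Proposition 4.2 gives (a)⇒(b).

Suppose that (c) fails. If $D$ is not normal, compose the curve of Theorem 4.5 with a nonzero element of $X^*$.

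If $D$ is normal, then $X$ is infinite-dimensional and $Y$ is not order complete. Choose a biorthogonal sequence $(x_n,\xi_n)$ in $X\times X^*$ with $\|\xi_n\|=1/n$. The operator $Rx=(\xi_n(x))_n$ maps $X$ onto a dense subspace of $c_0$. Compose the mapping of Theorem 5.2 with $R$.

In both cases, Lemma 4.3 shows that (b) fails. □

## 6. Cones without a weakly compact base

We now drop the lattice assumption. Among conditions inherited by closed convex subcones, the second hypothesis of Proposition 3.1 cannot be weakened.

**Theorem 6.1.** *The following statements are equivalent:*

(a) *$D$ has a weakly compact base.*

(b) *For the order of every nontrivial closed convex cone $K\subset D$, set-regularity implies vector-regularity.*

*If they fail, there is a mapping $g:\mathbb R\to Y$ that is separating for one such cone $K$.*

*Proof.* Property (a) passes to $K$, so (a)⇒(b) follows from Proposition 3.1.

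Suppose that (a) fails. By the Kadec-Pełczyński criterion [1, Theorem 1.5.6], a subset of the unit sphere contains a basic sequence unless its weak closure is weakly compact and omits $0$. If the set of unit vectors of $D$ had such a closure, a finite covering argument would give an element of $D^+$ with positive infimum on it. This functional would define a weakly compact base. Hence $D$ contains a normalized basic sequence $(y_n)$.

*The cone.* Let $Z_n=\operatorname{span}\{y_1,\dots,y_n\}$, $Z_0=\{0\}$ and $Z=\operatorname{cl}\bigcup Z_n$. Let $e_n$ be the normalization of $y_n+\gamma_n(y_1+\dots+y_{n-1})$. For sufficiently small $\gamma_n>0$, the principle of small perturbations [1] shows that $(e_n)$ is a basis of $Z$. Extend its coordinate functionals $e_n^*$ to $Y$ without increasing their norms, and put $\kappa=\sup\|e_n^*\|$.

The vector $e_n$ is interior to $D\cap Z_n$ in $Z_n$. We can therefore choose $0<\eta_n\le2^{-n-1}/\kappa$ such that $e_n+b\in D$ whenever $b\in Z_{n-1}$ and $\|b\|\le\eta_n$. Define
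$$M_1=1,\qquad M_n=\frac{2n^2M_{n-1}}{\eta_n},\qquad u_n=M_ne_n,\qquad\mu=\sum_n\frac{e_n^*}{n!\,M_n}.$$
Thus $\mu(u_n)=1/n!$. Let $K\subset D$ be the closed convex cone generated by the vectors
$$e_n+b,\qquad n\geq1,\quad b\in Z_{n-1}\cap\ker\mu,\quad\|b\|\le\eta_n.$$

Consider a finite nonnegative combination $y=\sum\lambda_n(e_n+b_n)$ of these vectors, and put $z=\sum\lambda_ne_n$. Since $\lambda_n\le\kappa\|z\|$, we have $\|y-z\|\le\|z\|/2$, and so $\lambda_n\le2\kappa\|y\|$. Also, $\lambda_n\le n!M_n\mu(y)$ and $|e_k^*(y)|\le\lambda_k+\sum_n2^{-n-1}\lambda_n$. Splitting the last sum at $N$ gives
$$|e_k^*(y)|\le2\,N!\,M_N\,\mu(y)+\kappa2^{-N}\|y\|,\qquad k\le N.\tag{11}$$
By continuity, (11) holds on $K$. If $y\in K$ and $\mu(y)=0$, letting $N\to\infty$ shows that $y=0$. Thus $\mu\in K^{s+}$.

*The curve.* Put
$$g(t)=\sum_n(t-n)^+u_n,\qquad a(t)=\sum_n\frac{t-n}{n!}.$$
Let $\nu\in K^{s+}$. If $\nu(b)\neq0$ for some unit vector $b\in Z_m\cap\ker\mu$, then $\nu(u_n)\ge\eta_nM_n|\nu(b)|$ for $n>m$. By Lemma 4.4, every tight minorant of $\nu\circ g$ then has a lift. Otherwise, $\nu$ is a positive multiple of $\mu$ on $Z$. So it remains to examine the tight minorant $a$ of $\mu\circ g$.

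Let $Py=y-\mu(y)u_1$. If $y=\sum_{k<n}t_ku_k$ with $0\le t_k\le n$, then $\|Py\|\le\eta_nM_n$ by the choice of $M_n$. Hence
$$u_n+Py\in K.\tag{12}$$
Set $A_j(t)=(a(t)-1/j!)u_1-u_j$ and $\delta_N=\mu(g(N))-a(N)\ge0$. For integers $1\le N\le j$, (12) gives
$$g(N)-A_j(N)=\big(u_j+Pg(N)\big)+\Big(\delta_N+\frac1{j!}\Big)u_1\in K.$$
For $N=n+1>j$, it gives
$$g(N)-A_j(N)=\big(u_n+P(g(N)-u_n)\big)+u_j+\Big(\delta_N+\frac1{j!}-\frac1{n!}\Big)u_1\in K.$$
The difference $g-A_j$ is affine between consecutive integers. It also lies in $K$ for $t\le1$, where $g(t)=0$ and $a(t)\le0$. Thus the mappings $A_j$ minorize $g$ in the order of $K$. They have the same linear part and satisfy $\mu\circ A_j=a-2/j!$, which proves Definition 4.1(a).

If $a$ had a lift $A$, the vectors $w_N=g(N+1)-A(N+1)\in K$ would satisfy
$$\|w_N-M_Ne_N\|=o(M_N),\qquad\mu(w_N)=\sum_{n>N+1}\frac{n-N-1}{n!}=o(1/N!).$$
Apply (11) to $w_N$ with $k=N$ and divide by $M_N$. The left side tends to $1$ and the right side to $0$, a contradiction. □

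**Remark 6.2.** For $D=\ell^2_+$ we obtain a normal cone in a Hilbert space that admits a separating curve. Hence the assumption on $D^{s+}$ in Theorem 3.2 cannot be omitted, and Theorem 5.3 does not extend to all cones.

## 7. Moreau-Rockafellar type formulas

Let $\mathcal F$ be the family of nonempty sets $C\subset Y$ with $\tau_C(\mu)\ge0$ for some $\mu\in D^{s+}$. Let $\Lambda$ be the family of nonempty convex sets $C\subset D$ with $C+D=C$. For $\varphi:X\to Y$, $C\in\mathcal F$ and $\varepsilon>0$, recall that $T\in\partial^{\rm Be}_{C,\varepsilon}\varphi(x_0)$ means $Q\cap(-D)=\{0\}$, where
$$Q=\operatorname{cl}\operatorname{cone}\big((\varphi-T)(X)-(\varphi-T)(x_0)+\varepsilon C\big).$$

The sum rule with error vectors [6, Theorem 6.10] is
$$\partial^{\rm Be}_{C,\varepsilon}(f+g)(x_0)=\bigcup_{q\in D,\ \varepsilon C-q\in\mathcal F}\big(\partial^{\rm Be}_{\varepsilon C-q,1}f(x_0)+\partial^{\rm s}_{\{q\},1}g(x_0)\big).\tag{13}$$
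For $C\in\Lambda$, the rule with error sets [6, Corollary 6.16] is
$$\partial^{\rm Be}_{C,\varepsilon}(f+g)(x_0)=\bigcup\big(\{S:\mu\circ S\in\partial_{\varepsilon_1\tau_C(\mu)}(\mu\circ f)(x_0)\}+\partial^{\rm s}_{C_2,\varepsilon_2}g(x_0)\big).\tag{14}$$
The last union runs over $\mu\in D^{s+}$, $\varepsilon_1,\varepsilon_2\ge0$ and $C_2\in\Lambda$ such that $\varepsilon_1+\varepsilon_2\le\varepsilon$ and $\tau_{C_2}(\mu)=\tau_C(\mu)$.

In [6], both rules are proved under the assumption $\operatorname{int}D^+\ne\emptyset$, which is used for scalarization. In a separable space, a classical separation argument (compare [8]) takes its place.

**Lemma 7.1.** *Let $Y$ be separable, let $\varphi:X\to Y$ be $D$-convex, let $C=C+D\in\mathcal F$ be convex, and let $\varepsilon>0$. Then $T\in\partial^{\rm Be}_{C,\varepsilon}\varphi(x_0)$ if and only if there is $\mu\in D^{s+}$ with $\tau_C(\mu)\ge0$ and $\mu\circ T\in\partial_{\varepsilon\tau_C(\mu)}(\mu\circ\varphi)(x_0)$.*

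*Proof.* The two conditions on $\mu$ say exactly that $\mu\ge0$ on $Q$, so they are sufficient. Conversely, $Q$ is a closed convex cone containing $D$. If $Q\cap(-D)=\{0\}$, write $Q=\bigcap_k\{\nu_k\ge0\}$ with $\|\nu_k\|=1$. For each $d\in D\setminus\{0\}$, all the numbers $\nu_k(d)$ are nonnegative and one is positive. Take $\mu=\sum2^{-k}\nu_k$. □

**Theorem 7.2.** *Let $Y$ be separable and let $g_0:X_0\to Y$ be separating. Put $X=X_0\times Y$ and $g(x,y)=g_0(x)$, and let $x_0\in X$.*

(a) *Formula (14) holds for every continuous $D$-convex $f:X\to Y$, every $C\in\Lambda$ and every $\varepsilon>0$.*

(b) *For each $e\in D\setminus\{0\}$, formula (13) fails for $C=e+D$, some $\varepsilon>0$ and some $f\in\mathcal L(X,Y)$.*

*Proof.* By Lemma 4.3, $g$ is separating.

(a) The inclusion $\supset$ follows by adding the scalar subgradient inequalities and applying Lemma 7.1. Conversely, let $T$ belong to the left side and take $\mu$ from that lemma. The ε-subdifferential sum rule for continuous convex functions [11, Theorem 2.8.7] gives
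$$\mu\circ T=x_1^*+x_2^*,\qquad x_1^*\in\partial_{\delta_1}(\mu\circ f)(x_0),\qquad x_2^*\in\partial_{\delta_2}(\mu\circ g)(x_0),$$
with $\delta_1,\delta_2\geq0$ and $\delta_1+\delta_2=\varepsilon\tau_C(\mu)$.

If $\delta_2>0$, set-regularity gives $B$ and $d\in D$ with $\mu\circ B=x_2^*$ and $\inf\mu(U(B)+d)=\delta_2$. Take $\varepsilon_i=\delta_i/\tau_C(\mu)$ and $C_2=(U(B)+d)/\varepsilon_2$. If $\delta_2=0$, obtain $B$ from (1) and take $\varepsilon_1=\varepsilon$, $\varepsilon_2=0$ and $C_2=C$. In either case, $T=(T-B)+B$ is the required decomposition.

(b) Let $a$ be a tight minorant of $\mu\circ g$ without a lift, scaled so that $\mu(e)=1$, and let $x^*$ be its linear part. Put
$$\varepsilon=\mu(g(x_0))-a(x_0)>0,\qquad f(x,y)=y-\mu(y)e,\qquad T=x^*(\cdot)e.$$
Since $\mu\circ f=0$, Lemma 7.1 gives $T\in\partial^{\rm Be}_{C,\varepsilon}(f+g)(x_0)$.

Suppose that $T=S+B$ is a decomposition as in (13), with error $q\in U(B)$. As $g$ is constant along $\{0\}\times Y$, both $x^*$ and $B$ vanish on that subspace, and so does $S$. Lemma 7.1, applied to the linear mapping $f$, gives $\nu\in D^{s+}$ such that
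$$\nu\circ S=\nu\circ f,\qquad\nu(\varepsilon e-q)\ge0.$$
Restricting the first equality to $\{0\}\times Y$ shows that $\nu=\nu(e)\mu$. Hence $\mu\circ S=0$, $\mu\circ B=x^*$ and $\mu(q)\le\varepsilon$. By tightness, $x\mapsto g(x_0)+B(x-x_0)-q$ is a lift of $a$, a contradiction. □

By Theorems 5.2 and 4.5, this result applies in particular to $C[0,1]$ and $H^1(0,1)$ with their pointwise orders.

## References

[1] F. Albiac, N. J. Kalton: Topics in Banach Space Theory, Springer, New York (2006).

[2] C. D. Aliprantis, R. Tourky: Cones and Duality, American Mathematical Society, Providence (2007).

[3] J. M. Borwein: Continuity and differentiability properties of convex operators, Proc. London Math. Soc. (3) 44 (1982) 420–444.

[4] M. El Maghri: Pareto-Fenchel ε-subdifferential sum rule and ε-efficiency, Optim. Lett. 6 (2012) 763–781.

[5] K. Fan: Minimax theorems, Proc. Nat. Acad. Sci. U.S.A. 39 (1953) 42–47.

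[6] C. Gutiérrez, L. Huerga, B. Jiménez, V. Novo: Proper approximate solutions and ε-subdifferentials in vector optimization: Moreau-Rockafellar type theorems, J. Convex Analysis 21 (2014) 857–886.

[7] C. Gutiérrez, L. Huerga, V. Novo, L. Thibault: Sequential ε-subdifferential calculus for scalar and vector mappings, Set-Valued Var. Anal. 25 (2017) 383–403.

[8] V. L. Klee: Separation properties of convex cones, Proc. Amer. Math. Soc. 6 (1955) 313–318.

[9] W. A. J. Luxemburg, A. C. Zaanen: Riesz Spaces I, North-Holland, Amsterdam (1971).

[10] M. Valadier: Sous-différentiabilité de fonctions convexes à valeurs dans un espace vectoriel ordonné, Math. Scand. 30 (1972) 65–74.

[11] C. Zălinescu: Convex Analysis in General Vector Spaces, World Scientific, Singapore (2002).

[12] J. Zowe: Subdifferentiability of convex functions with values in an ordered vector space, Math. Scand. 34 (1974) 69–83.
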